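# Multiplicative TMCMC with a Random Updating Fraction Samples Every Unconditional Log-Concave Density in a Nearly Linear Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey and Bhattacharya (2013) studied Markov chains in which one scalar updates a fixed fraction $c$ of the coordinates. For smooth product targets their optimal diffusion speed does not depend on $c$. We show that for dependent, non-smooth targets the fraction matters, and that it should be random. Our chain draws $c$ from $1,1/2,1/4,\ldots$ down to about $1/d$, selects each coordinate with probability $c$, and multiplies the selected coordinates by one scalar drawn from its conditional distribution. It has no tuning parameters.

For every unconditional log-concave target on $\mathbb R^d$ and every initial distribution, we prove that one step contracts relative entropy by the factor $1-1/(Cd\log^6d)$. No smoothness, condition number or warm start is assumed. It follows that unconditional convex bodies can be sampled from scratch with a nearly linear number of membership queries, which is optimal up to logarithms among all algorithms. In contrast, there is a target in this class on which every fixed $c$ has relaxation time at least of order $d^{3/2}$, and the Gibbs sampler at least of order $d^2$. We give applications to packing polytopes and to random linear extensions of sparse partial orders.

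## 1. Introduction

A basic question about any Markov chain Monte Carlo (MCMC) method is how its cost grows with the dimension $d$. For smooth product targets, Roberts, Gelman and Gilks (1997) showed that well-tuned random walk Metropolis (RWM) explores each coordinate in order $d$ steps. This picture is fragile. A discontinuity in the density raises the order to $d^2$ (Neal, Roberts and Yuen, 2012). The coordinate scales must also be known, and the chain is assumed to start in equilibrium.

Transformation based MCMC (TMCMC), introduced by Dutta and Bhattacharya (2014), moves many coordinates with a single scalar. Dey and Bhattacharya (2013), henceforth DB, describe its additive and multiplicative forms. They derive diffusion limits for the additive form and for "TMCMC within Gibbs", where each coordinate takes part in a move with probability $c$. Their aim is a block sampler that avoids both the cost of one-at-a-time updating and the delicate choice of $d$ scales. Their limit theorems cover smooth product targets and perturbations of Gaussian measures, started at stationarity. They leave open whether a single-scalar chain can achieve that aim for a broad class of strongly dependent targets, from a start far from equilibrium.

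The non-asymptotic theory of log-concave sampling does not answer this question. Ascolani, Lavenant and Zanella (2024) prove entropy contraction at rate $1/(\kappa d)$ for the Gibbs sampler, but need a finite condition number $\kappa$. Without smoothness the available bounds are at least quadratic. On an isotropic convex body, hit-and-run mixes from a warm start in $d^2$ steps up to logarithms (Zhang, 2026; Kook and Vempala, 2026), and the latter paper gives a cubic bound for the Gibbs sampler. Cold-start bounds are larger than $d^2$ (Kook and Vempala, 2025). For the Gibbs sampler on unconditional bodies, Fernandez (2026) gives order $d^6$ from a cold start.

We answer the question for all *unconditional* log-concave densities, that is, those invariant under sign changes of the coordinates. Equivalently, we treat all log-concave densities on the positive orthant that are nonincreasing in each coordinate. This class contains the uniform distribution on every packing polytope $\{x\ge0:Ax\le b\}$ with $A\geq0$, however many constraints it has and however they overlap. The sampler is a multiplicative TMCMC within Gibbs whose fraction $c$ is redrawn at every step. We prove that it contracts relative entropy at rate $1/d$, up to logarithms, uniformly over the class. To our knowledge, no sampler was known to need a subquadratic number of evaluations on this class from a cold start.

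Section 2 describes the sampler. Section 3 states the main theorem and its consequences. Section 4 shows that no fixed fraction achieves the same rate, and Section 5 concludes. All proofs are in the supplementary sections, which carry the prefix "S-". Throughout, $d\ge2$, and $C$ denotes a universal constant that may change from line to line.

## 2. A brief description of the sampler

Call a probability density $\pi$ on $(0,\infty)^d$ *monotone log-concave* if it is log-concave and nonincreasing in each coordinate. If $X$ has an unconditional log-concave density, then $(|X_1|,\ldots,|X_d|)$ has a monotone log-concave density, and the signs are independent fair coins. We therefore work on the orthant. To treat $\mathbb R^d$, redraw the signs at each step.

### 2.1 Multiplicative TMCMC within Gibbs with a random fraction

Let $J=\lceil\log_2d\rceil$. From the state $x$, one step of the kernel $P$ is as follows.

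1. Draw $j$ uniformly from $\{0,1,\ldots,J\}$ and put $c=2^{-j}$.
2. Form $S\subseteq\{1,\ldots,d\}$ by including each index independently with probability $c$. If $S$ is empty, stay at $x$.
3. Otherwise, draw $\epsilon>0$ from the density proportional to
$$\epsilon^{|S|-1}\,\pi(\epsilon x_S,x_{S^c}),\tag{1}$$
and move to $(\epsilon x_S,x_{S^c})$.

The density (1) is one-dimensional and log-concave. For a uniform target, $\epsilon=\epsilon_{\max}U^{1/|S|}$, where $U$ is uniform on $(0,1)$ and $\epsilon_{\max}$ is the largest feasible factor.

### 2.2 Detailed balance and scale invariance

Write $P_S$ for step 3, with $P_\emptyset$ the identity. Using polar coordinates for $x_S$, we see that (1) is the conditional law under $\pi$ given $x_{S^c}$ and the direction of $x_S$. Thus $P_S$ is a conditional expectation, and $P$ is reversible with respect to $\pi$.

The chain commutes with every positive diagonal change of variables. Its behaviour is therefore unaffected by the scales of the coordinates.

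### 2.3 Relationship with existing methods

The transformation is that of multiplicative TMCMC, with all selected coordinates moving in the same direction. In place of an accept–reject step we draw the scalar exactly, as in the generalized Gibbs sampler of Liu and Sabatti (2000). For $|S|=1$ the move is an ordinary Gibbs update, and for $c=1$ it is a dilation. Partial updating with a fixed fraction goes back to Neal and Roberts (2006). Cauchy increments also combine many step sizes, and Neal and Roberts (2011) studied their benefit for discontinuous product targets.

## 3. Entropy contraction for all monotone log-concave targets

Let $\mathrm{KL}(\mu\,|\,\pi)$ denote relative entropy.

### 3.1 Outline of the argument

As in Ascolani, Lavenant and Zanella (2024), we use the triangular transport map to split entropy into contributions from coordinate lines. Without smoothness an extra term appears. It compares the value of a function at the *end* of a chord with its average over the chord, and Gibbs updates cannot control it.

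The block moves do control it. Near the end of a chord, increments of relative size $t$ are needed with weight $1/t$. One move that shrinks about $1/t$ coordinates by the factor $e^{-t}$ supplies that weight, by Bessel's inequality. Every dyadic $t$ between $1/d$ and $1$ occurs, which is why every dyadic fraction is used. The comparison deteriorates where too many coordinates are close to the ends of their chords. We remove those points with a cutoff that is log-concave in square-root coordinates, and estimate their contribution separately.

Several ingredients have precedents. Transport proofs of logarithmic Sobolev inequalities appear in Cordero-Erausquin (2002). Power changes of variables on the orthant were used by Klartag (2013) and Kolesnikov and Milman (2016) for weighted gradient inequalities. Our cutoff resembles the mean distance in the Hardy inequalities of Davies (1989). The final reduction to regular densities is in the spirit of Tikhomirov and Youssef (2024).

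### 3.2 Formal statement of the main result

**Theorem 3.1.** *There is a universal constant $C$ such that, for every monotone log-concave density $\pi$ on $(0,\infty)^d$ and every probability measure $\mu$ with $\mathrm{KL}(\mu\,|\,\pi)<\infty$,*
$$\mathrm{KL}(\mu P\,|\,\pi)\le\Big(1-\frac1{Cd\log^6d}\Big)\mathrm{KL}(\mu\,|\,\pi).\tag{2}$$
*The spectral gap of $P$ is at least $1/(Cd\log^6d)$.*

The proof occupies Sections S-1 to S-6. The corollaries below are proved in Section S-7.

By (2), the initial entropy enters the mixing time only through its logarithm. A very crude start is therefore enough.

**Corollary 3.1.** *Let $a_i^*=\sup\{x_i:\pi(x)>e^{-1}\sup\pi\}$ and $a_i\in[a_i^*/2,a_i^*]$. Let $\mu_0$ be uniform on $\prod_i(0,a_i/d)$. For $0<\delta\le1/2$,*
$$\|\mu_0P^n-\pi\|_{TV}\le\delta\qquad\text{whenever}\qquad n\ge Cd\log^6d\,\log(d/\delta).$$

### 3.3 The query complexity of unconditional convex bodies

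A *convex corner* is a convex body $K\subset[0,\infty)^d$ such that $x\in K$ and $0\le y\le x$ imply $y\in K$. Convex corners are exactly the positive parts of unconditional convex bodies.

**Corollary 3.2.** *Let $K$ be a convex corner given by a membership oracle. Suppose its intercepts with the axes lie in $[1/\Delta,\Delta]$, where $\Delta\geq16$. A point whose law is within $\delta\le 1/2$ of uniform in total variation can be generated with an expected number of queries at most*
$$Cd\log\log\Delta+Cd\log^7d\,\log(d/\delta).$$
*If $\Delta\ge4d$ and $\delta\le1/4$, every algorithm needs at least $(d-2)/4$ expected queries for some such $K$.*

### 3.4 Packing polytopes and linear extensions

Here we count operations on real numbers.

**Corollary 3.3.** *Each of the following can be sampled within total variation distance $\delta\le 1/2$ in an expected number $Cd(d+N)\log^7d\,\log(d/\delta)$ of operations:*

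*(a) the uniform distribution on a bounded polytope $\{x\in\mathbb R^d:x\ge0,\ Ax\le b\}$, where $b>0$ and $A\ge0$ has $N$ nonzero entries;*

*(b) the uniform distribution on the linear extensions of a partial order on $d$ elements generated by $N$ given relations.*

For sparse partial orders the bound in (b) is nearly quadratic in $d$. The bound of Bubley and Dyer (1999) is of order $d^3\log d$.

## 4. Comparison with a fixed updating fraction

For smooth i.i.d. targets, Theorem 3.2 of DB shows that $c$ can be absorbed into the proposal scale. All fixed fractions then have the same optimal speed. This fails in our class, and no fixed fraction attains the rate in Theorem 3.1.

**Theorem 4.1.** *Let $d=2p$, and let $\pi$ be uniform on*
$$K=\{(x,y)\in(0,\infty)^p\times(0,\infty)^p:\ \max_ix_i+\max_iy_i<1\}.$$
*Fix $c\in(0,1]$, possibly depending on $d$. Consider either the chain of Section 2.1 with this fixed $c$, or additive TMCMC within Gibbs with fraction $c$, any positive coordinate scales and any law for its scalar. The spectral gap is at most*
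$$C\min\Big\{\frac cd,\ \frac1{cd^2}\Big\}\le Cd^{-3/2}.$$
*The random-scan Gibbs sampler has spectral gap at most $Cd^{-2}$.*

The proof is in Section S-8. Small blocks seldom contain the coordinate that attains $\max_ix_i$, while large blocks can move each coordinate only slightly.

## 5. Conclusion

A single-scalar block sampler can have nearly linear complexity without product structure, smoothness, tuning or a warm start. On monotone log-concave targets this is achieved by spreading the updating fraction evenly over its dyadic values. In the worst case, the gain over one-at-a-time updating is a factor $d$, up to logarithms.

The proof uses monotonicity essentially, and we make no claim about general log-concave targets. It also uses exact draws of the scalar, rather than one accept–reject step. We have not tried to optimize the power of the logarithm.

---

# Supplementary Material

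## S-1. Notation and elementary facts

Put $L=\log d$. Integrals with no measure shown are Lebesgue integrals over $(0,\infty)^d$.

**The target and its slices.** Write $\pi=e^{-V}/Z$, where $V$ is convex and nondecreasing with $\inf V=0$. After a change on a null set, $\{V<\infty\}$ is open. Since $V(x)\to0$ as $x\to0$, we have $V(tx)\le tV(x)$ for $0<t\le1$.

For $v>0$, the set $K_v=\{V<v\}$ is bounded, open, convex, and closed under decreasing coordinates. Let $\|x\|_v$ be its gauge. Let $\mathcal K=\{(x,v):V(x)<v\}$. For a function $G$ on $\mathcal K$, put
$$\langle G\rangle(x)=Z^{-1}\int_{V(x)}^\infty G(x,v)e^{-v}\,dv,\qquad\text{so that }\langle1\rangle=\pi .$$
We call $Z^{-1}e^{-v}1_{\mathcal K}$ the *lifted law*. Under it, $x$ is uniform on $K_v$ given $v$. Hence
$$\|x\|_v^d\text{ is uniform on }(0,1),\text{ given $v$ and the ray through }x.\tag{S1}$$

**Entropies.** Let $\Phi(a,b)=a\log(a/b)-a+b$, which is nonnegative and jointly convex. Let $\psi(a)=\Phi(a,1)$. One-variable calculus gives
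$$(\sqrt a-\sqrt b)^2\le\Phi(a,b)\le C\big(1+\log_+\tfrac ab\big)(\sqrt a-\sqrt b)^2,\qquad\Phi(a,b)\ge a\big(\log_+\tfrac ab-1\big).\tag{S2}$$
The even convex function $\Psi(u)=\psi(1+|u|)$ vanishes at $0$ and satisfies
$$\Psi(a-1)\le\psi(a)\le3\Psi(a-1),\qquad\Psi(tu)\le t^2\Psi(u)\quad(t\ge1).\tag{S3}$$

For a probability density $h$ with respect to $\pi$, and for a bounded function $f$, define
$$\mathrm{Ent}(h)=\int\psi(h)\pi,\qquad\mathrm{Ent}_S(h)=\int\Phi(h,P_Sh)\pi,\qquad\mathrm{Var}_S(f)=\int(f-P_Sf)^2\pi.$$
The chain rule gives $\mathrm{Ent}_S(h)=\mathrm{Ent}(h)-\mathrm{Ent}(P_Sh)$. The subscript $i$ stands for $S=\{i\}$, and the subscript $*$ for $S=\{1,\ldots,d\}$.

Let $E_c$ denote expectation over a set $S$ with inclusion probability $c$, and put
$$\mathcal H(h)=\sum_{j=0}^JE_{2^{-j}}\mathrm{Ent}_S(h),\qquad\mathcal V(f)=\sum_{j=0}^JE_{2^{-j}}\mathrm{Var}_S(f).$$
The functional $\mathcal H$ is convex, and $\mathcal V(\sqrt h)\le\mathcal H(h)$ by (S2). When $j=J$, each singleton has probability at least $1/(2ed)$. Therefore
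$$\sum_i\mathrm{Ent}_i+d\,\mathrm{Ent}_*\le6d\,\mathcal H,\qquad\sum_i\mathrm{Var}_i+d\,\mathrm{Var}_*\le6d\,\mathcal V.\tag{S4}$$

Theorem 3.1 will follow from
$$\mathrm{Ent}(h)\le CdL^5\,\mathcal H(h).\tag{S5}$$
It suffices to prove this for $h$ bounded above and below by positive constants, and we assume so throughout. Indeed, if $h$ has finite entropy, its normalized two-sided truncations $h_n$ satisfy $h_n\to h$ in $L^1(\pi)$ and $\mathrm{Ent}(h_n)\to\mathrm{Ent}(h)$. The chain rule and lower semicontinuity of entropy then give $\limsup_n\mathrm{Ent}_S(h_n)\le\mathrm{Ent}_S(h)$.

**Shrinking and averaging.** For $s\in\mathbb R$, let $D_s^Sx$ be $x$ with its coordinates in $S$ multiplied by $e^{-s}$. The average of $G$ over the segment below $x$ in direction $i$ is
$$A_iG(x)=\int_0^\infty G(D_s^ix)e^{-s}\,ds.$$
For $w,G\ge0$, a change of variables gives
$$\int w\,A_iG=\int G(x)\Big(\int_0^\infty w(D^i_{-s}x)\,ds\Big)dx.\tag{S6}$$

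## S-2. A regular minorant of the target

For $(x,v)\in\mathcal K$, define
$$\rho_i=\sup\{s:x+se_i\in K_v\},\qquad\sigma_i=\frac{x_i}{\rho_i},\qquad\sigma=\sum_i\sigma_i .$$
Each $\rho_i$ is positive, finite, concave on $\mathcal K$, and nonincreasing in $x$. Thus $\sigma_i$ and $\sigma$ are nondecreasing in $x$.

Let $R$ be the smallest number with $R\ge d$ and $R\ge64d\log(1+64dR)$. Put $R'=64dR$ and $\lambda=\log(1+R')$. Then
$$dL\le R\le CdL,\qquad1\le\lambda\le CL,\qquad d\lambda/R\le1/64,\qquad d^2/R'\le1/64.$$
Define
$$q=\big\langle(1-\sigma/R)_+\big\rangle\le\pi,\qquad\beta_i=\big\langle\sigma_i\min(1,R/\sigma)\,1_{\{\sigma\le R'\}}\big\rangle,\qquad\omega_{i,t}(x)=\int_0^t\beta_i(D^i_{-s}x)\,ds.$$

**Lemma S.1.**

*(a) The function $q$ is nonincreasing, and $u\mapsto q(u_1^2,\ldots,u_d^2)$ is log-concave on the orthant. The set $\{q>0\}$ is open and nonempty.*

*(b) The function $q$ is locally Lipschitz along coordinate lines, and $\kappa_i:=-x_i\partial_iq$ satisfies $0\le\kappa_i\le2\beta_i$ almost everywhere.*

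*(c) $\pi-q\le R^{-1}\sum_i\beta_i+\langle1_{\{\sigma>R'\}}\rangle$.*

*(d) $\omega_{i,\infty}\le\lambda\pi$, and $\sum_i\omega_{i,t}\le4\lambda Rt\,\pi$ for $0<t\le1$.*

*(e) $\sum_i\beta_i(D^i_{-s}x)\le5R\,\pi(x)$ for $0\le s\le1/R'$.*

*Proof.* Let $\phi=(1-\sigma/R)_+$ on $\mathcal K$, and $\phi=0$ elsewhere.

(a) Write $u^2$ for the vector of squares. Since $V$ is convex and nondecreasing, $\{(u,v):V(u^2)<v\}$ is convex. On this set $\rho_i(u^2,v)$ is concave, because $\rho_i$ is concave and nonincreasing in $x$. So $u_i^2/\rho_i(u^2,v)$ is convex, and $\phi(u^2,v)e^{-v}$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). The function $\phi$ is nonincreasing in $x$. Finally, $\{q>0\}$ is the projection of the nonempty open set $\{\sigma<R\}$.

(b) For $0\le s<\rho_i$, concavity and positivity give $\rho_k(x+se_i,v)\ge(1-s/\rho_i)\rho_k(x,v)$ for every $k$. Hence
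$$\sigma(x+se_i,v)\le\frac{\sigma+s/\rho_i}{1-s/\rho_i},\qquad\text{so}\qquad x_i\partial_i\sigma\le(1+\sigma)\sigma_i .$$
The function $\sigma$ is locally Lipschitz in $K_v$ and tends to infinity at the upper end of each coordinate chord. So $\phi$ is locally Lipschitz along the whole half-line, with
$$0\le-x_i\partial_i\phi\le2\sigma_i1_{\{\sigma<R\}}\le2R.$$
Now integrate over $v$.

(c) This follows from $1-\phi=R^{-1}\sum_i\sigma_i\min(1,R/\sigma)$ on $\mathcal K$.

(d) Fix $v$ and put $y_s=D^i_{-s}x$ for $s\ge0$. If $y_s\in K_v$, then $x\in K_v$ and $\sigma(y_s)\ge\sigma(x)$. It is therefore enough to bound
$$I_t=\int_0^t\sigma_i(y_s)\,1\{y_s\in K_v,\ \sigma_i(y_s)\le R'\}\,ds$$
and then multiply by $\min(1,R/\sigma(x))$.

We have $\frac d{ds}\log\rho_i(y_s)=-\sigma_i(y_s)$. The chord length $x_i+\rho_i=\rho_i(1+\sigma_i)$ is constant along $y_s$. These two facts give $I_\infty\le\log(1+R')=\lambda$.

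If $t\le1$ and $t\sigma_i(x)\le1/4$, then $\rho_i(y_t)\ge(1-2t\sigma_i(x))\rho_i(x)$, so $I_t\le4t\sigma_i(x)$. If $t\sigma_i(x)>1/4$, we use $I_t\le\lambda$. In both cases $I_t\le4\lambda t\sigma_i(x)$. Now sum over $i$, use $\sigma\min(1,R/\sigma)\le R$, and integrate over $v$.

(e) If $\sigma_i(y_s)\le R'$ and $s\le1/R'$, then
$$\frac1{\sigma_i(x)}=\frac{e^s}{\sigma_i(y_s)}+e^s-1\le\frac5{\sigma_i(y_s)}.$$
So the integrand defining $\beta_i(y_s)$ is at most $5\sigma_i(x)\min(1,R/\sigma(x))$. Sum and integrate as in (d). ∎

Applying (S6) with $w=\kappa_i$ and with $w=\beta_i$ gives, for $G\geq0$,
$$\int\kappa_i\,A_iG=\int Gq,\qquad\int\beta_i\,A_iG\le\lambda\int G\pi .\tag{S7}$$
The first identity extends to all $G\in L^1(q)$.

## S-3. An entropy inequality with endpoint terms

**Lemma S.2.** *With $m=\int hq\big/\int q$,*
$$\int\Phi(h,m)\,q\le\sum_i\mathrm{Ent}_i(h)+2\sum_i\int\Phi(A_ih,h)\,\kappa_i .$$

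*Proof.* Let $T$ be the triangular map of Knothe (1957) that transports $hq/m$ to $q$ by matching successive conditional distribution functions. The conditional densities involved are positive on intervals $(0,b)$. They are also within constant factors of nonincreasing functions there. Hence $T_i(x_1,\ldots,x_i)$ is positive, increasing and locally Lipschitz in $x_i$. Almost everywhere on $\{q>0\}$,
$$h(x)q(x)/m=q(T(x))\prod_i\partial_iT_i(x).$$
Each $\log\partial_iT_i$ is a difference of logarithms of conditional densities. It is $q$-integrable, since the marginals of $q$ and $hq$ are bounded and have exponential tails.

Put $r_i=\sqrt{T_i/x_i}$. By Lemma S.1(a), $\log q(u^2)$ lies below its tangent planes. So, almost everywhere on $\{q>0\}$,
$$\log q(T(x))-\log q(x)\le-2\sum_i\frac{\kappa_i(x)}{q(x)}\,(r_i(x)-1).$$
Combine the last two displays, multiply by $hq$, integrate, and use (S7). This yields
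$$\int\Phi(h,m)q\le\sum_i\int\Big\{A_i(h\log\partial_iT_i)-2h\,(r_i-1)\Big\}\kappa_i .\tag{S8}$$

Fix $x$, and write $\bar h=A_ih(x)$ and $r=r_i(x)$. Since $T_i>0$, we have $A_i(\partial_iT_i)(x)\le r^2$. Along the segment below $x$, apply the inequality $a\log b\le a\log(a/z)-a+zb$ with $a=h$, $b=\partial_iT_i$ and $z=\bar h/r^2$. Averaging gives
$$A_i(h\log\partial_iT_i)(x)\le A_i[\Phi(h,\bar h)](x)+2\bar h\log r.$$

The mean $\bar h$ minimizes $z\mapsto A_i[\Phi(h,z)](x)$, and $P_ih$ is constant on the segment. So the first term on the right is at most $A_i[\Phi(h,P_ih)](x)$. By (S7), its integral against $\kappa_i$ is at most $\mathrm{Ent}_i(h)$.

Finally, maximizing over $r>0$ shows that $\bar h\log r-h(x)(r-1)\le\Phi(\bar h,h(x))$. Inserting these bounds in (S8) proves the lemma. ∎

## S-4. Control of the endpoint terms by block moves

**Lemma S.3.** *Let $f$ be bounded and $0<s\le1$. There are nonnegative functions $\Gamma,a_1,\ldots,a_d$ such that*
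$$|f(D_s^ix)-f(x)|\le\Gamma(x)+a_i(x)+2\Gamma(D^i_sx),$$
$$\sum_ia_i^2\le C(1+sd)\,\Gamma^2,\qquad\int\Gamma^2\pi\le C\,\mathcal V(f).$$

*Proof.* Let $j\in\{1,\ldots,J\}$ be the smallest index with $2^{-j}sd\le1$. Put $c=2^{-j}$ and $c'=ce^{-s}$. Then $c'\le1/2$ and $1/c'\le C(1+sd)$. Define
$$F_x(S)=f(D_s^Sx)-f(x),\qquad\Gamma(x)^2=E_{c'}F_x^2,\qquad a_i(x)=\big|E_{c'}[F_x\,|\,i\in S]-E_{c'}F_x\big|.$$
The variables $1_{\{i\in S\}}-c'$ are orthogonal. Bessel's inequality therefore gives $\sum_ia_i^2\le\Gamma^2/c'$.

Let $y=D_s^ix$. The law of $D_s^Sx$ given $i\in S$ equals the law of $D_s^Sy$ given $i\notin S$. Hence
$$f(y)-f(x)=E_{c'}[F_x\,|\,i\in S]-E_{c'}[F_y\,|\,i\notin S].$$
This gives the pointwise bound.

For the integral, put $g=f-P_Sf$, so that $F_x(S)=g(D^S_sx)-g(x)$. Monotonicity gives $\pi(x)\le\pi(D_s^Sx)$. A change of variables then shows
$$\int F_x(S)^2\pi(x)\,dx\le4e^{s|S|}\,\mathrm{Var}_S(f).$$
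Since $(1-c')/(1-c)\le1+2cs$ and $csd\le1$,
$$e^{s|S|}(c')^{|S|}(1-c')^{d-|S|}\le e^2c^{|S|}(1-c)^{d-|S|}.$$
Hence $\int\Gamma^2\pi\le4e^2E_c\mathrm{Var}_S(f)\le C\mathcal V(f)$. ∎

**Lemma S.4.** *For bounded $f$,*
$$\sum_i\int(f-P_if)^2\beta_i\le CdL^4\,\mathcal V(f).$$

*Proof.* Let $t_k=2^{-k}$ and $n=\lceil\log_2R'\rceil\le CL$. Define $f_{i,k}(x)=t_k^{-1}\int_0^{t_k}f(D^i_sx)\,ds$. Then
$$f-P_if=(f_{i,0}-P_if)+\sum_{k=1}^n(f_{i,k}-f_{i,k-1})+(f-f_{i,n}).$$
We show that each of these $n+2$ terms, when squared, integrated against $\beta_i$ and summed over $i$, gives at most $C\lambda R\,\mathcal V(f)$. The lemma then follows from the Cauchy–Schwarz inequality, since $(n+2)^2\lambda R\le CdL^4$.

*The coarsest term.* We have $(f_{i,0}-P_if)^2\le e\,A_i[(f-P_if)^2]$. By (S7) and (S4), its contribution is at most $C\lambda d\,\mathcal V(f)$.

*The intermediate terms.* Let $t=t_k\le1/2$ and $\xi_i=f\circ D^i_t-f$. Then
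$$f_{i,k-1}(x)-f_{i,k}(x)=\frac1{2t}\int_0^t\xi_i(D_s^ix)\,ds.$$
Apply Jensen's inequality, change variables, and use Lemma S.3 with $s=t$. This gives
$$\sum_i\int(f_{i,k}-f_{i,k-1})^2\beta_i\le\frac1t\sum_i\int\xi_i^2\,\omega_{i,t}\le\frac Ct\sum_i\int\big\{\Gamma^2+a_i^2+(\Gamma\circ D_t^i)^2\big\}\,\omega_{i,t}.$$
We bound the three parts using Lemma S.1(d).

- For $\Gamma^2$, use $\sum_i\omega_{i,t}\le4\lambda Rt\,\pi$.
- For $a_i^2$, use $\max_i\omega_{i,t}\le\lambda\min(1,4Rt)\,\pi$ and $(1+td)\min(1,4Rt)\le5Rt$.
- For $(\Gamma\circ D_t^i)^2$, substitute $y=D^i_tx$. Then use $\omega_{i,t}(D^i_{-t}y)\le\omega_{i,2t}(y)$ and $\sum_i\omega_{i,2t}\le8\lambda Rt\,\pi$.

The total is at most $C\lambda R\int\Gamma^2\pi\le C\lambda R\,\mathcal V(f)$.

*The finest term.* By Jensen's inequality, it suffices to bound $\sum_i\int(f\circ D_s^i-f)^2\beta_i$ for each $s\le t_n\le1/R'$. Apply Lemma S.3, noting that $1+sd\le2$. Lemma S.1(e) at $0$ controls the parts containing $\Gamma^2$ and $a_i^2$. After the substitution $y=D_s^ix$, Lemma S.1(e) at $s$ controls the third part. The total is at most $CR\,\mathcal V(f)$. ∎

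The same estimate controls the mass removed by the cutoff.

**Lemma S.5.** *For bounded $F$,*
$$\int F^2(\pi-q)\le\frac1{16}\int F^2\pi+CL^3\,\mathcal V(F).$$
*In particular, $\int q\ge15/16$.*

*Proof.* We treat the two terms in Lemma S.1(c). For the first, write $F^2\le2(P_iF)^2+2(F-P_iF)^2$. The function $(P_iF)^2$ is fixed by $A_i$. So (S7) and Lemma S.4 give
$$\frac1R\sum_i\int F^2\beta_i\le\frac{2d\lambda}R\int F^2\pi+\frac{CdL^4}R\mathcal V(F)\le\frac1{32}\int F^2\pi+CL^3\mathcal V(F).$$

For the second, note that $tx\in K_v$ for all $0<t<1/\|x\|_v$. Since $K_v$ is closed under decreasing coordinates, $\rho_i\ge x_i(1/\|x\|_v-1)$. Hence $\sigma\le d/(1-\|x\|_v)$. By (S1), the event $\{\sigma>R'\}$ has probability at most $d^2/R'\le1/64$ given the ray. As $P_*F$ depends only on the ray,
$$\int F^2\langle1_{\{\sigma>R'\}}\rangle\le2\,\mathrm{Var}_*(F)+\frac1{32}\int F^2\pi .$$
Adding the two bounds proves the inequality. For the last assertion take $F=1$. ∎

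## S-5. Very large values of the density

We use the functional form of the inequality of Loomis and Whitney (1949). If $g_i\ge0$ does not depend on $x_i$, then
$$\int\prod_ig_i^{1/(d-1)}\le\prod_i\Big(\int g_i\,dx_{-i}\Big)^{1/(d-1)}.\tag{S9}$$

**Lemma S.6.** *There is a universal $C_1$ such that, with $M=d^{C_1d}$,*
$$\int_{\{h>M\}}\psi(h)\,\pi\le Cd\,\mathcal H(h)+\frac1{16}\mathrm{Ent}(h).$$

*Proof.* Rescale the coordinates so that $\sup\{x_i:x\in K_1\}=1$ for every $i$. Then $e_i$ lies in the closure of $K_1$. Since $K_v\subseteq\max(1,v)K_1$,
$$Z=\int_0^\infty|K_v|e^{-v}\,dv\le1+d!\le d^d.\tag{S10}$$

Put $\gamma(x)=1-\|x\|_{V(x)+1}$ and $W=\gamma^{-1/2}+e^{V/(2d)}$. Let $Z_i=\int\pi\,dx_i$. We claim that
$$P_*W\le6d,\qquad Z_i\ge e^{-1}W^{-2}\pi,\qquad\pi\ge d^{-d}W^{-2d}.\tag{S11}$$
The third bound follows from (S10). The second holds because $x+se_i\in K_{V(x)+1}$ for $0\le s<\gamma(x)$.

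For the first, (S1) and $1-r^d\le d(1-r)$ show that $(1-\|x\|_v)^{-1/2}$ has mean at most $2\sqrt d$ given the ray. Given $x$, we have $v\le V(x)+1$ with probability at least $1/2$, and then $1-\|x\|_v\le\gamma(x)$. Thus $P_*\gamma^{-1/2}\le4\sqrt d$. Next, take $t=1-1/(2d)$ and integrate $e^{-tV(x)}\le e^{-V(tx)}$ along a ray. This gives $P_*e^{V/(2d)}\le t^{-d}\le2$, and (S11) is proved.

Let $\theta=1/28$. Let $B$ be the set where $h>M$ and
$$\sum_i\Phi(h,P_ih)+d\,\Phi(h,P_*h)<\theta h\log h.$$
We have $\psi(h)\le h\log h$ when $h\geq1$. By (S4), the set $\{h>M\}\setminus B$ therefore contributes at most $6d\,\mathcal H(h)/\theta$.

On $B$, for $C_1$ large, (S2) gives
$$\sum_i\log_+\frac h{P_ih}+d\log_+\frac h{P_*h}\le\theta\log h+2d\le2\theta\log h.$$
In particular, $P_ih\ge4$ and $P_*h\ge4$ on $B$. Let $g=h1_{\{h\ge2\}}$. Then $P_ig\ge P_ih/2$ and $P_*g\ge P_*h/2$ on $B$, so
$$h^{1-2\theta/d}\le2P_*g,\qquad h^{d-2\theta}\le2^d\prod_iP_ig\qquad\text{on }B.\tag{S12}$$

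On $B\cap\{W>h^{3\theta/d}\}$ we have $h^{1+\theta/d}\le2WP_*g$. By (S11), the right side has $\pi$-integral at most $12d\int g\pi$.

On $B\cap\{W\le h^{3\theta/d}\}$, consider the marginals $g_i=\int g\pi\,dx_i=Z_iP_ig$. By (S11) and (S12),
$$\prod_ig_i\ge(2ed)^{-d}W^{-4d}\pi^{d-1}h^{d-2\theta}\ge(2ed)^{-d}\pi^{d-1}h^{d-1/2}.$$
Hence $h^{1+\theta/d}\pi\le(2ed)^2\prod_ig_i^{1/(d-1)}$ on this set. By (S9) and $\int g\pi\le1$, the right side has integral at most $(2ed)^2\int g\pi$.

Since $g\le6\psi(h)$, we have shown that $\int_Bh^{1+\theta/d}\pi\le Cd^2\,\mathrm{Ent}(h)$, with $C$ independent of $C_1$. For $h>M$,
$$\log h\le\frac{2d}\theta\,h^{\theta/(2d)}\le\frac{2d}\theta\,d^{-C_1\theta/2}\,h^{\theta/d}.$$
Taking $C_1$ large gives $\int_B(h\log h)\,\pi\le\mathrm{Ent}(h)/16$. ∎

## S-6. Proof of Theorem 3.1

**Step 1: regular densities.** Suppose that $h\ge\eta P_ih$ for every $i$, where $0<\eta\le e^{-2}$. We prove that
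$$\mathrm{Ent}(h)\le CdL^4\log(1/\eta)\,\mathcal H(h).\tag{S13}$$

For positive numbers $a,b,z$ with $b\ge\eta z$,
$$\Phi(a,b)\le C\log(1/\eta)(\sqrt a-\sqrt b)^2+4\Phi(a,z).\tag{S14}$$
If $a/b\le\eta^{-2}$, this follows from (S2). Otherwise $a/z\ge\eta a/b\ge\sqrt{a/b}\ge e^2$, and so
$$\Phi(a,b)\le a\log(a/b)\le2a\log(a/z)\le4\Phi(a,z).$$

Apply (S14) with $a=A_ih$, $b=h$ and $z=P_ih$. Jensen's inequality and (S7) give
$$\int\Phi(A_ih,P_ih)\,\kappa_i\le\mathrm{Ent}_i(h).$$
Put $f=\sqrt h$. Minkowski's inequality gives $(\sqrt{A_ih}-P_if)^2\le A_i[(f-P_if)^2]$. So, by (S7) and Lemma S.1(b),
$$\int(\sqrt{A_ih}-f)^2\kappa_i\le2\,\mathrm{Var}_i(f)+4\int(f-P_if)^2\beta_i .$$
Lemmas S.2 and S.4, together with (S4), now yield
$$\int\Phi(h,m)\,q\le CdL^4\log(1/\eta)\,\mathcal H(h).\tag{S15}$$

To pass from $q$ to $\pi$, use the identity
$$\mathrm{Ent}(h)=\int\Phi(h,m)q+\psi(m)\int q+\int\psi(h)(\pi-q).$$
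The number $1-m$ is the integral of $h-1$ against the measure $(\pi-q)/\int q$. This measure has mass at most $1$, by Lemma S.5. Jensen's inequality for $\Psi$ and (S3) then give $\psi(m)\int q\le3\int\psi(h)(\pi-q)$. Hence
$$\mathrm{Ent}(h)\le\int\Phi(h,m)q+4\int\psi(h)(\pi-q).\tag{S16}$$

Let $F=\sqrt{\psi(\min(h,M))}$, with $M$ as in Lemma S.6. Since $a\log^2a\le C(1+\log_+a)\psi(a)$, $F$ is a $C\sqrt{\log M}$-Lipschitz function of $f$. Thus $\mathcal V(F)\le CdL\,\mathcal H(h)$. Also $F^2\le\psi(h)$. Lemmas S.5 and S.6 give
$$\int\psi(h)(\pi-q)\le\int F^2(\pi-q)+\int_{\{h>M\}}\psi(h)\pi\le\frac18\mathrm{Ent}(h)+CdL^4\mathcal H(h).$$
Substituting this and (S15) into (S16) proves (S13).

**Step 2: general densities.** Let $Q=d^{-1}\sum_iP_i$ and $0<\alpha\le1/4$. Define
$$h'=(1-\alpha)\sum_{k\ge0}\alpha^kQ^kh=(1-\alpha)h+\alpha g,\qquad g=Qh'.$$
Then $h'\ge(\alpha/d)P_ih'$, so (S13) applies to $h'$ with $\eta=\alpha/d$.

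By convexity, $\mathrm{Ent}(g)\le\mathrm{Ent}(h)$. Since $\mathcal H\le(J+1)\,\mathrm{Ent}$ and $\mathcal H$ is convex,
$$\mathcal H(h')\le\mathcal H(h)+\alpha(J+1)\,\mathrm{Ent}(h).$$
Also $|h-1|\le2|h'-1|+2\alpha|g-1|$. By convexity and (S3),
$$\Psi(h-1)\le8\Psi(h'-1)+2\alpha\Psi(g-1).$$
Hence $\mathrm{Ent}(h)\le24\,\mathrm{Ent}(h')+6\alpha\,\mathrm{Ent}(h)$. Combining these estimates,
$$\mathrm{Ent}(h)\le CdL^4\log(d/\alpha)\,\big\{\mathcal H(h)+\alpha L\,\mathrm{Ent}(h)\big\}.$$
Take $\alpha=d^{-C_2}$, with $C_2$ a large universal constant. The last term is then absorbed into the left side, and (S5) follows.

**Step 3: conclusion.** If $\mu=h\pi$, then $\mu P=(Ph)\pi$ by reversibility. Convexity and the chain rule give
$$\mathrm{Ent}(Ph)\le\mathrm{Ent}(h)-\frac{\mathcal H(h)}{J+1}.$$
Together with (S5), this proves (2).

For bounded $f$ with mean zero, apply (S5) to $h=1+tf$ and let $t\to0$. This gives $\int f^2\pi\le CdL^5\mathcal V(f)$. The Dirichlet form of $P$ is $\mathcal V/(J+1)$, so the bound on the spectral gap follows. ∎

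## S-7. Proofs of the corollaries

*Proof of Corollary 3.1.* Rescale so that every $a_i^*=1$. The starting box lies in $K_1$ by convexity. On the box, $\pi\ge e^{-1}d^{-d}$ by (S10), while $\mu_0$ has density at most $(2d)^d$. So $\mathrm{KL}(\mu_0\,|\,\pi)\le CdL$. Iterate (2) and apply Pinsker's inequality. ∎

*Proof of Corollary 3.2.* Bisection on the exponent finds each intercept within a factor $2$, using $C\log\log\Delta$ queries per axis. Start the chain as in Corollary 3.1.

Given $x$ and a nonempty $S$, let $Y=|S|\log\epsilon_{\max}\ge0$. Doubling and bisection find $\lfloor Y\rfloor$ with $C\log(2+Y)$ queries. Then propose
$$\epsilon=\big(e^{\lfloor Y\rfloor+1}U\big)^{1/|S|},$$
with fresh uniform variables $U$, until the new point lies in $K$. This is an exact draw from (1), and each trial succeeds with probability at least $1/e$.

Under $\pi$, the variable $Y$ is standard exponential for each $S$. The variational formula for relative entropy gives
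$$E_{\mu_0P^n}Y\le2\,\mathrm{KL}(\mu_0P^n\,|\,\pi)+2\log2\le CdL.$$
By Jensen's inequality, each step uses at most $CL$ queries in expectation. This proves the upper bound.

For the lower bound, associate with each $I\subseteq\{1,\ldots,d\}$ the box with sides $[0,1]$ for $i\in I$ and $[0,1/(4d)]$ for $i\notin I$. A uniform point of this box satisfies $\{i:x_i>1/(4d)\}=I$ with probability at least $3/4$.

Suppose an algorithm has error at most $1/4$ and uses at most $n$ expected queries on every box. By Markov's inequality, it identifies $I$ within $4n$ queries with probability at least $1/4$. For fixed internal randomness, it can produce at most $2^{4n}$ different outputs within $4n$ queries. Averaging over $I$ gives $2^{4n}\ge2^d/4$. ∎

*Proof of Corollary 3.3.* In (a), the polytope is a convex corner. Its intercepts, and each membership query, can be computed in $O(d+N)$ operations.

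In (b), let $K$ be the chain polytope of the order. It consists of the $x\ge0$ whose sum over every chain is at most $1$, and it is a convex corner with unit intercepts. Let $y_i(x)$ be the largest sum of $x$ over a chain with top element $i$. One longest-path computation finds all the $y_i$, and so decides membership, in $O(d+N)$ operations.

Stanley (1986) proved that $x\mapsto y(x)$ is a volume-preserving bijection from $K$ onto the set of order-preserving vectors in $[0,1]^d$. That set is a union of congruent simplices, one for each linear extension. Sorting the coordinates of $y(x)$ therefore turns a uniform point of $K$ into a uniform linear extension.

In both cases, apply the algorithm of Corollary 3.2 with the known intercepts. ∎

## S-8. Proof of Theorem 4.1

We use two test functions.

**The maximum.** Let $F=\max_ix_i$. It has the $\mathrm{Beta}(p,p+1)$ distribution, so $\mathrm{Var}(F)\ge1/(Cd)$. Let $F_S$ be the maximum of the $x$-coordinates outside $S$, with $F_S=0$ if there are none. A stationary move that changes only the coordinates in $S$ preserves $F_S$. Hence the Dirichlet form of $F$ is at most $2E(F-F_S)^2$.

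Given $y$, the $x_i$ are independent and uniform on an interval $(0,b)$ with $b\le1$. Let $H$ be the largest $k$ such that the $k$ largest $x$-coordinates all have their indices in $S$. Then $H$ is independent of the order statistics, and $\Pr(H=k)\le c^k$. Given $H=k$, the difference $F-F_S$ is a sum of $k$ uniform spacings. Its second moment is at most $k(k+1)/p^2$.

For $c\le1/2$ this gives $E(F-F_S)^2\le Cc/d^2$, so the gap is at most $Cc/d$. For the Gibbs sampler, $H\le1$ and $\Pr(H=1)=1/d$, so the gap is at most $C/d^2$.

**A single coordinate.** If $\zeta$ is binomial with parameters $d-1$ and $c$, then
$$E_c\big[1_{\{i\in S\}}|S|^{-2}\big]\le2c\,E\frac1{(\zeta+1)(\zeta+2)}\le\frac2{cd^2}.\tag{S17}$$

For the multiplicative chain, use the function $\log x_1$. Its variance is at least $1$, because $x_1$ is conditionally uniform on an interval starting at $0$. Under (1), $\log\epsilon$ has variance $|S|^{-2}$. So (S17) bounds the Dirichlet form of $\log x_1$.

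For the additive chain, the increment is $z=\epsilon\sum_{k\in S}b_ka_ke_k$, with fair signs $b_k$ and scales $a_k>0$. Every coordinate chord of $K$ is an interval $(0,b)$ with $b\le1$. Imposing positivity one coordinate at a time shows that the stationary acceptance probability of $z$ is at most $\prod_{k:z_k<0}(1-|z_k|)_+$. This probability is the same for $z$ and $-z$, so it is at most $e^{-\|z\|_1/2}$.

Choose the coordinate $i$ with the smallest scale. Then
$$z_i^2e^{-\|z\|_1/2}\le C\,1_{\{i\in S\}}|S|^{-2}.$$
Every coordinate has variance at least $E(1-F)^2/12\ge1/48$. So (S17) again bounds the gap by $C/(cd^2)$.

For $c>1/2$, the bound $C/(cd^2)$ also implies the bound $Cc/d$. This completes the proof. ∎
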